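\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\G}{\Gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{The growth of the number of proofs in propositional logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N(n)$ be the number of normal proofs of size at most $n$ of a fixed propositional formula, in minimal, intuitionistic or classical natural deduction. We show that $N(n)$ has polynomial growth, has exponential growth, or satisfies
$$N(n)^{1/n}\sim \frac{C\,n^{a_0}}{(\log n)^{a_1}(\log\log n)^{a_2}\cdots}$$
with finitely many rational exponents. The case and the exponents can be computed from the formula, and $C$ can be computed to any precision. For $\eta$-long proofs in minimal implicational logic, measured by their number of axioms, we determine exactly which exponents occur. In particular every iterated logarithm occurs.
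\end{abstract}

\section{Introduction}

This paper determines how fast the number of normal proofs of a formula grows with their size. In terms of the Curry--Howard correspondence, we count by size the closed normal terms of a fixed type. David and Zaionc \cite{DZ} compute the total number of normal proofs of a formula, under a restriction called fairness. When this number is infinite, it does not distinguish a formula with about $n$ proofs of size at most $n$ from one with about $(n/\log n)^n$ of them.

We show that the growth is polynomial, exponential, or of factorial type with corrections by iterated logarithms. In the last two cases we give an algorithm for an asymptotic equivalent of the $n$-th root of the number of proofs (theorem \ref{thm}). For $\eta$-long implicational proofs measured by their number of axioms we also prove a converse, which lists all possible exponents (theorem \ref{converse}). The results concern normal proofs of one fixed formula. We do not count all typable terms, and outside the polynomial case we leave a factor $e^{o(n)}$ undetermined.

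The total number of normal inhabitants of a simple type was first computed by Ben-Yelles (see \cite{Hin}). Hirokawa \cite{Hir} found the complexity of deciding whether it is finite, and Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP} gave a coinductive treatment. The description of normal proofs by grammars goes back at least to Takahashi, Akama and Hirokawa \cite{TAH}. Counting by size has been done for particular families of terms. For untyped closed terms, David et al.\ \cite{D+} and Bodini, Gardy, Gittenberger and Jacquot \cite{BGGJ} obtained bounds of the form $(cn/\log n)^{an}$, with different constants $c$ in the upper and lower bounds. Their balance between abstractions and variables is the first step of the hierarchy found here. Much finer estimates are known when each abstraction binds a bounded number of occurrences, see \cite{BGGJ} and the recent work of Bodini \cite{Bod1,Bod2}. We know of no earlier classification of the growth for an arbitrary formula, even an implicational one.

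\section{The logic}

\subsection{Formulae and proofs}

Formulae are built from atoms and $\bot$ with $\to$, $\wedge$ and $\vee$. As in \cite{DZ}, proofs are written in the $\lambda\mu$-calculus of Parigot \cite{Par}, extended by de Groote \cite{Gro}. There are two kinds of variables, declared as $x:A$ and $\alpha:\neg A$.

\begin{defn}
The typing rules are the following.
$$\frac{}{\G,x:A\vdash x:A}\qquad
\frac{\G,x:A\vdash M:B}{\G\vdash\lambda x.M:A\to B}\qquad
\frac{\G\vdash M:A\to B\quad \G\vdash M':A}{\G\vdash (M\;M'):B}$$
$$\frac{\G\vdash M_1:A_1\quad\G\vdash M_2:A_2}{\G\vdash\langle M_1,M_2\rangle:A_1\wedge A_2}\qquad
\frac{\G\vdash M:A_1\wedge A_2}{\G\vdash (M\;\pi_i):A_i}\qquad
\frac{\G\vdash M:A_i}{\G\vdash\omega_iM:A_1\vee A_2}$$
$$\frac{\G\vdash M:A_1\vee A_2\quad\G,x_1:A_1\vdash M_1:B\quad\G,x_2:A_2\vdash M_2:B}{\G\vdash(M\;[x_1.M_1,x_2.M_2]):B}$$
$$\frac{\G\vdash M:\bot}{\G\vdash \mathsf{abort}\,M:A}\qquad
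\frac{\G,\alpha:\neg A\vdash M:\bot}{\G\vdash\mu\alpha.M:A}\qquad
\frac{\G,\alpha:\neg A\vdash M:A}{\G,\alpha:\neg A\vdash(\alpha\;M):\bot}$$
From the last line, minimal logic has no rule, intuitionistic logic has the first, and classical logic has the other two.
\end{defn}

\subsection{Normal proofs and their number}

\begin{defn}
A \emph{normal proof} of $F$ is a closed term of type $F$ in the class $\NN$ below, taken up to renaming of bound variables.
\begin{align*}
\EE&::= x\mid(\EE\;\NN)\mid(\EE\;\pi_i)\\
\NN&::=\EE\mid\lambda x.\NN\mid\langle\NN,\NN\rangle\mid\omega_i\NN\mid(\EE\;[x_1.\NN,x_2.\NN])\mid\mathsf{abort}\,\EE\mid\mu\alpha.\NN\mid(\alpha\;\NN)
\end{align*}
It is \emph{long} if the clause $\NN::=\EE$ is never used at an implication or a conjunction. Its \emph{size} is the number of rules in its typing derivation.
\end{defn}

In classical logic these are the normal terms of \cite{DZ}. In minimal implicational logic the long proofs are the usual $\eta$-long normal forms, and for them we also allow a second notion of size: the \emph{number of axioms}, i.e.\ of occurrences of variables.

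Fix one of the three logics, decide whether all normal proofs or only the long ones are counted, and fix the notion of size. We denote by $N_F(n)$ the number of these proofs of $F$ of size at most $n$. We write $\ell_1=\log n$ and $\ell_{i+1}=\log\ell_i$.

\begin{thm}\label{thm}
For every formula $F$, exactly one of the following holds.
\begin{enumerate}
\item $N_F(n)$ is eventually constant, or $N_F(n)=\Theta(n^d)$ for some integer $d\geq1$.
\item $N_F(n)^{1/n}$ converges to an algebraic number $C>1$.
\item There are a real $C>0$ and rationals $a_0>0$ and $a_1,\dots,a_k\geq0$, with $a_1+\dots+a_k\leq a_0\leq1$, such that
\begin{equation}\label{form}
N_F(n)^{1/n}\sim\frac{C\,n^{a_0}}{\ell_1^{\,a_1}\cdots\ell_k^{\,a_k}}.
\end{equation}
\end{enumerate}
There is an algorithm that, given $F$, finds the case, computes $d$ or $a_0,\dots,a_k$, and computes $C$ to any prescribed precision. The series $\sum N_F(n)z^n$ is algebraic exactly in cases 1 and 2.
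\end{thm}

This follows from theorem \ref{main}, a statement about arbitrary grammars with binders. The deduction is in section \ref{end}.

\section{Proof of the main result}

\subsection{The idea of the proof}

If we forget which hypothesis each axiom refers to, the proofs of $F$ become the trees of a finite grammar. A tree must then be counted with a weight, the product over its axioms of the number of hypotheses of the right type in scope. A large tree is made of repeatable parts, called pumps, which both use hypotheses and introduce new ones.

Suppose one pump introduces a hypothesis and another one uses it. With $m$ copies of the first above $n-m$ copies of the second, the weight is $m^{n-m}$. Each copy of the first pump loses a factor of about $n$, and the best $m$ is about $n/\log n$. Now suppose a pump uses this hypothesis and introduces one of a new type. It loses only a factor of about $\log n$, so it can be repeated about $n/\log\log n$ times. Continuing in this way we attach a \emph{level} to each pump, and the levels give the exponents.

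For the constant $C$ we cut a tree into pumps with at most $L$ nodes and record only a few parameters of each. This leads to an optimization problem that does not depend on $n$. We show that its value approximates both the upper and the lower limit that we want to compare, with an error that tends effectively to $0$ as $L$ grows.

\subsection{Grammars with binders}

\begin{defn}
A \emph{grammar} has a finite set of states, one of them initial, a finite set $S$ of sorts, a vector $c^0\in\mathbb N^S$, and finitely many rules $X\to(X_1,\dots,X_m)$, $m\geq0$. Each rule has a positive integer size and \emph{uses} at most one sort. Each of its $m$ \emph{edges} $e$ carries a vector $b(e)\in\mathbb N^S$, and we say that $e$ \emph{binds} $b_s(e)$ variables of sort $s$.

A \emph{tree} is a finite derivation tree, and $|t|$ is the sum of the sizes of its rules. If $t$ starts from the initial state and $v$ is a node, $c_s(v)$ is $c^0_s$ plus the sum of $b_s(e)$ over the edges above $v$. We require $c_s(v)\geq1$ when $v$ uses $s$. The \emph{weight} of $v$ is then $c_s(v)$, and it is $1$ if $v$ uses no sort. Let $W(t)$ be the product of the weights, and let
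$$N(n)=\sum_{|t|\leq n}W(t),$$
where $t$ ranges over the trees starting from the initial state. Thus $N(n)$ counts \emph{terms}: trees together with a choice of a variable in scope at each node that uses a sort.
\end{defn}

\begin{lem}\label{gram}
From $F$ one can compute a grammar such that $N(n)=N_F(n)$.
\end{lem}
\begin{proof}
Let $\Phi$ consist of $\bot$ and the sub-formulae of $F$. The type of a term of $\EE$ is determined by the context and is a sub-formula of the type of its head variable. By induction, a normal proof of $F$ has a unique derivation, and this derivation only has conclusions $A$ and declarations $x:A$ or $\alpha:\neg A$ with $A\in\Phi$.

Take two sorts for each $A\in\Phi$, one for each kind of variable. A state consists of the set $\Sigma$ of sorts in scope, a conclusion in $\Phi$, and one of the classes $\EE,\NN$. The rules are the instances of the typing rules allowed by the class, each of size $1$. Where $\NN::=\EE$ is allowed, a state of class $\NN$ receives the rules of the corresponding state of class $\EE$. The rules for $x$ and $(\alpha\;M)$ use the sort of their variable and are present only if this sort is in $\Sigma$. With $c^0=0$, the terms are exactly the proofs of $F$.

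For long implicational proofs measured by axioms, $c^0$ counts the premises of $F$, and a state is a pair $(\Sigma,X)$ with $X$ atomic. Each formula $B_1\to\dots\to B_m\to X$ of $\Sigma$ gives a rule of size $1$ that uses this formula, and whose $i$-th edge binds the premises of $B_i$.
\end{proof}

We now fix a grammar. We delete the states that occur in no tree starting from the initial state. A \emph{component} is a strongly connected component of the graph of states. An edge is \emph{internal} if it stays in a component and \emph{crossing} otherwise. We write $K'\leq K$ if $K$ is reachable from $K'$.

A branch has a bounded number of crossing edges, so we can record in each state the sequence of crossing edges above it. This does not change $N(n)$. We may therefore assume that \emph{the components form a rooted tree for $\leq$, and all nodes whose state is in a given component have the same crossing edges above them}.

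Throughout, the constants in $O(\cdot)$ depend only on the grammar and can be computed from it. The notation $o(\cdot)$ refers to $n\to\infty$ with the other parameters fixed, and estimates are meant for $n$ large enough in the same sense.

\subsection{Some preliminary results}

\begin{defn}
\begin{enumerate}
\item The \emph{spine} of a tree with one hole is the path from the root to the hole. A \emph{pump} $p$ is a non-empty tree with one hole whose root and hole have the same state. We write $K(p)$ for the component of this state and $b(p)$ for the sum of $b(e)$ over the spine. The edges of the spine are internal to $K(p)$.
\item A tree is \emph{reduced} if no state is repeated on a branch. A pump is \emph{elementary} if the nodes of its spine, hole excluded, have distinct states and the subtrees hanging from the spine are reduced.
\item To \emph{excise} a pump $p$ is to replace a subtree $p[t]$ by $t$. An edge belongs to the node it leaves, so the remaining nodes keep their edges.
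\end{enumerate}
\end{defn}

There are finitely many reduced trees and elementary pumps. A tree that is not reduced contains an elementary pump, at the root of a minimal non-reduced subtree. Every internal edge lies on a simple cycle, and hence on the spine of an elementary pump.

The next lemma refines the usual decomposition behind Parikh's theorem \cite{Pk} by means of heavy paths \cite{ST}.

\begin{lem}\label{dec}
\begin{enumerate}
\item A pump $P$ can be emptied by successive excisions of elementary pumps $q$, with $K(q)\geq K(P)$, so that each edge of the spine of $P$ is on the spine of one of them.
\item A tree with at most $n$ nodes can be made reduced by successive excisions of elementary pumps so that, on each branch, all but $O(\log n)$ edges are on the spine of one of them.
\end{enumerate}
\end{lem}
\begin{proof}
Consider a path from the root whose hanging subtrees are reduced. If a state is repeated on it, a closest repetition delimits an elementary pump. We \emph{shorten} the path by excising such pumps as long as possible.

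For 1, make the hanging subtrees reduced by excisions, then shorten the spine, hole included. The root and the hole always have the same state, so nothing remains.

For 2, follow the path that always goes to a child with the most descendants. Each hanging subtree has at most $n/2$ nodes. Treat these subtrees by induction, shorten the path, and finish by arbitrary excisions. Only $O(1)$ edges of the path survive the shortening. A branch meets $O(\log n)$ of the paths used in this induction, which gives the bound.
\end{proof}

Cutting a tree into small parts is also a standard device, used for $\lambda$-terms in \cite{AKST}. We need the parts to be pumps.

\begin{lem}\label{cut}
Let $2\leq L\leq n$. A tree with at most $n$ nodes contains $O(n/L)$ disjoint pumps, each with at most $L$ nodes, that cover all but $O(n/L)$ of its nodes.
\end{lem}
\begin{proof}
Repeatedly mark a lowest node whose remaining subtree has at least $L$ nodes, and set that subtree aside. Then close the marks under lowest common ancestors. There are at most $2n/L$ marks. The unmarked nodes form $O(n/L)$ connected parts, each with fewer than $L$ nodes and at most one hole. It is enough to split each part into $O(1)$ pumps and $O(1)$ nodes.

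In a part without hole, take a lowest node $w$ with the same state as the root. The portion between the root and $w$ is empty or a pump, and the subtrees under $w$ avoid this state. We conclude by induction on the number of states that occur.

In a part with a hole, take the last point $w$ of the spine, hole included, with the same state as the root. Again the portion above $w$ is empty or a pump. If $w$ is not the hole, there remain $w$, a bounded number of parts without hole, and a part with fewer states on its spine. We conclude by induction on the number of these states.
\end{proof}

\subsection{The exponents}

Until section \ref{end} we assume that there is a pump, since otherwise there are finitely many terms.

\begin{defn}\label{exp}
Let $\PP_0$ be the set of elementary pumps. Given $\PP_i$, define
\begin{itemize}
\item $S_i(K)$, the set of sorts $s$ with $b_s(q)>0$ for some $q\in\PP_i$ such that $K(q)\leq K$;
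\item $u_i(p)$, for any pump $p$, the number of its nodes that use a sort of $S_i(K(p))$;
\item $\beta_i=\max_{q\in\PP_i}u_i(q)/|q|$, and $\PP_{i+1}$, the set of $q\in\PP_i$ that attain this maximum.
\end{itemize}
Let $k$ be least such that $\PP_{k+1}=\PP_k$. Put $a_0=\beta_0$ and $a_i=\beta_{i-1}-\beta_i$ for $1\leq i\leq k$.
\end{defn}

The sets $\PP_i$ and $S_i(K)$ decrease with $i$, so $1\geq\beta_0\geq\dots\geq\beta_k\geq0$. All these data are computable. Put
$$\Lambda=\Lambda(n)=a_0\ell_1-a_1\ell_2-\dots-a_k\ell_{k+1},\qquad\text{so that}\quad e^{\Lambda}=\frac{n^{a_0}}{\ell_1^{\,a_1}\cdots\ell_k^{\,a_k}}.$$

\begin{thm}\label{main}
For every grammar with infinitely many terms, $\frac1n\log N(n)-\Lambda(n)$ converges to a real number $\gamma$, which can be computed from the grammar to any precision.
\end{thm}

\begin{defn}
\begin{enumerate}
\item The \emph{level} $\lev q$ of an elementary pump is the number of $i\in\{0,\dots,k\}$ with $q\in\PP_i$. The level $\lev_Ks$ of a sort at $K$ is the number of such $i$ with $s\in S_i(K)$. Equivalently, it is the largest level of an elementary $q$ with $K(q)\leq K$ and $b_s(q)>0$, or $0$ if there is none.
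\item The \emph{scales} are $\sigma_0=1$, $\sigma_i=n/\ell_i$ for $1\leq i\leq k$, and $\sigma_{k+1}=n$.
\item The \emph{deficit} of a pump $p$ is $D(p)=|p|\Lambda-\sum_v\log\sigma_{\lev_{K(p)}s(v)}$, where $v$ ranges over the nodes of $p$ that use a sort, and $s(v)$ is that sort.
\item A pump $p$ is \emph{optimal} if $u_i(p)=\beta_i|p|$ for all $i\leq k$. An elementary pump is optimal iff its level is $k+1$. The other elementary pumps are called \emph{rare}. For $q$ rare of level $i$ we put $\delta(q)=\beta_{i-1}|q|-u_{i-1}(q)>0$.
\end{enumerate}
\end{defn}

\noindent{\bf Comment}

In the trees that we shall build, a pump of level $i$ is repeated about $\sigma_i$ times, and a sort of level $i$ has about $\sigma_i$ variables in scope. The deficit measures what a pump then loses against the rate $e^{\Lambda}$ per unit of size.

\begin{lem}\label{def}
\begin{enumerate}
\item If $p$ is optimal then $D(p)=0$. If $q$ is rare then $\sigma_{\lev q}D(q)\sim\delta(q)\,n$.
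\item If lemma \ref{dec} decomposes a pump $P$ into $q_1,\dots,q_m$, then $D(P)\geq\sum D(q_j)\geq0$. If $P$ is optimal, so are all the $q_j$. Otherwise $D(P)\to\infty$.
\item If $\lev_Ks=0$, no internal edge of a component $K'\leq K$ binds $s$. The product $w(P)$ of the weights of the nodes of a pump $P$ that use a sort of level $0$ at $K(P)$ does not depend on where $P$ occurs.
\end{enumerate}
\end{lem}
\begin{proof}
Let $r_i=\log(\sigma_{i+1}/\sigma_i)$. Then $r_i=\ell_{i+1}-\ell_{i+2}$ for $i<k$ and $r_k=\ell_{k+1}$. Hence $\Lambda=\sum_{i=0}^k\beta_ir_i$ and
$$D(p)=\sum_{i=0}^k\bigl(\beta_i|p|-u_i(p)\bigr)\,r_i .$$
For $q$ rare of level $i$, the first non-zero term is $\delta(q)r_{i-1}\sim\delta(q)\ell_i$. This proves 1.

The inequality in 2 holds because $K(q_j)\geq K(P)$ and $\lev_Ks$ increases with $K$. If $D(P)=0$ it excludes rare $q_j$. If $P$ is not optimal, $D(P)$ is a non-trivial combination of the $r_i$, so $|D(P)|\to\infty$, and $D(P)\geq0$.

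The first claim of 3 holds because every internal edge is on the spine of an elementary pump. So the value of $c_s$ at the root of $P$ is determined by the crossing edges above it, hence by $K(P)$.
\end{proof}

\subsection{The constant}

Let $L\geq2$ be an integer such that every elementary pump has at most $L$ nodes, and let $\ep=L^{-1/2}$.

\begin{defn}
\begin{enumerate}
\item The \emph{profile} of an optimal pump $P$ with at most $L$ nodes is the triple $\tau$ made of its state, $|P|$ and $b(P)$. There are $L^{O(1)}$ profiles, and $K(\tau)$, $|\tau|$, $b(\tau)$ have the evident meaning. For a vector $y$ of positive reals let
$$f_\tau(y)=\log\sum_P w(P)\prod_v y_{s(v)}.$$
Here $P$ ranges over the optimal pumps with at most $L$ nodes and profile $\tau$, and $v$ over the nodes of $P$ that use a sort of positive level at $K(\tau)$. The function $f_\tau$ is non-decreasing.
\item A \emph{schedule} consists of reals $\theta_q\geq0$, one for each rare pump, and a finite sequence of \emph{entries} $(\tau_1,\xi_1),\dots,(\tau_m,\xi_m)$, where $\xi_j\geq0$ and the \emph{masses} $\xi_j|\tau_j|$ have sum $1$. For $s$ of level $i\geq1$ at $K=K(\tau_j)$ put
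$$y^j_s=\ep+\sum_{h<j,\ K(\tau_h)\leq K}\xi_h\,b_s(\tau_h)\quad\text{if }i=k+1,\qquad
y^j_s=\ep+\sum_{\lev q=i,\ K(q)\leq K}\theta_q\,b_s(q)\quad\text{if }i\leq k.$$
The \emph{value} of the schedule is
$$V=\sum_j\xi_jf_{\tau_j}(y^j)-\sum_{q\text{ rare}}\theta_q\delta(q),$$
and $\gamma_L$ is the supremum of the values.
\end{enumerate}
\end{defn}

\begin{lem}\label{sched}
\begin{enumerate}
\item $\gamma_L$ is unchanged if we require $K(\tau_1)\leq\dots\leq K(\tau_m)$.
\item $\gamma_L$ is finite and can be computed, from the grammar and $L$, to any precision.
\end{enumerate}
\end{lem}
\begin{proof}
1. If the components $K(\tau_j)$ do not form a chain, two distinct ones $K,K'$ are maximal among them. Among the entries in $K$ or $K'$ take one with the largest ratio $f_{\tau_j}(y^j)/|\tau_j|$, say in $K$. Delete the entries in $K'$ and give their total mass to a new last entry of profile $\tau_j$. The other entries keep their vectors, since $K'$ is maximal, and the vector of the new one is at least $y^j$. So the value does not decrease. Repeat until the components form a chain. Then sort the entries by component, keeping their order inside each component. This can only increase their vectors.

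2. Let $T=\sum\theta_q$. Since $b_s(\tau)=O(|\tau|)$, all $y^j_s$ are $O(1+T)$. Thus $V\leq B_L+O(\log(2+T))-\sum\theta_q\delta(q)$ with $B_L$ computable. So $\gamma_L$ is finite and, by comparison with any one schedule, we may impose a computable bound on $T$. The $y^j$ then lie in a box, bounded below by $\ep$, on which the $f_\tau$ have a computable Lipschitz constant.

Splitting an entry into two consecutive ones does not decrease the value. We may thus cut a schedule into $M$ consecutive groups of mass $1/M$. Inside each group, merge the entries with the same profile. This moves each vector by $O(1/M)$, and the value by at most $B'_L/M$ with $B'_L$ computable. The number of entries is now bounded. It remains to maximize finitely many explicit Lipschitz functions on rational polytopes, which can be done to any precision.
\end{proof}

Let $\gamma^-$ and $\gamma^+$ be the lower and upper limits of $\frac1n\log N(n)-\Lambda(n)$.

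\subsection{The lower bound}

\begin{lem}\label{low}
For a schedule of value $V$ with $K(\tau_1)\leq\dots\leq K(\tau_m)$, there is $\kappa$ with $0\leq\kappa=O(\ep)$ such that $(1+\kappa)\gamma^-\geq V-O(\ep\log L)$. In particular $\gamma^-\geq-O(1)$.
\end{lem}
\begin{proof}
Let $n$ be a large real number and $R=\lceil\log_2n\rceil$. Let $Q$ be the set of elementary pumps with $K(q)\leq K(\tau_m)$. For $q\in Q$ put $m_q=(\theta_q+\ep)\sigma_{\lev q}$, where $\theta_q=0$ if $q$ is optimal.

We stack pumps along one branch, going through the components $K\leq K(\tau_m)$ in increasing order. In each $K$ there are two phases.
\begin{itemize}
\item[(a)] For $\nu=R,R-1,\dots,1$, \emph{round} $\nu$ places $\lceil2^{-\nu}m_q\rceil$ copies of each elementary $q$ with $K(q)=K$.
\item[(b)] For each entry $j$ with $K(\tau_j)=K$, in order, we place $\lceil\xi_jn\rceil$ freely chosen pumps of profile $\tau_j$.
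\end{itemize}
Consecutive groups of pumps are joined by fixed trees with one hole, of size $O(1)$. The branch ends with a fixed tree that is larger than every pump with at most $L$ nodes. Then the subtree at the hole of each pump has more than half the size of the subtree at its root. As the sizes are prescribed, the hole is determined, and different choices in (b) give different trees. Their common size is $g(n)+o(\sqrt n)$, where
$$g(n)=n+\sum_{q\in Q}m_q|q|\sim(1+\kappa)n,\qquad\kappa=\ep\sum_{q\in Q\text{ optimal}}|q| .$$

Consider a node of round $\nu$ that uses a sort of level $i\geq1$ at $K$. Its weight is at least $\ep2^{-\nu-1}\sigma_i$. For $\nu=R$ this number is less than $1$. For $\nu<R$ the variables come from a pump of level $i$ in round $\nu+1$ of $K$ or of an earlier component. So the logarithm of the weight of a copy of $q$ in round $\nu$ is at least
$$|q|\Lambda-D(q)-O(\nu+\log L).$$
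Summed over all copies of $q$, the last two terms give a loss of at most $m_qD(q)+O(m_q\log L)+o(n)$. By lemma \ref{def}, this is $(\theta_q+\ep)\delta(q)n+o(n)$ if $q$ is rare, and $O(\ep n\log L)$ if $q$ is optimal.

Phase (a) places $(1+o(1))m_q$ copies of $q$. Hence, in a pump placed for entry $j$, a node that uses a sort $s$ of level $i\geq1$ has weight at least $(1-o(1))\sigma_iy^j_s$. These pumps have deficit $0$. Summing over the choice of one of them therefore gives a factor at least $\exp(|\tau_j|\Lambda+f_{\tau_j}(y^j)-o(1))$. The nodes outside the two phases have weight at least $1$. Altogether
$$\log N\bigl(g(n)+\sqrt n\bigr)\geq g(n)\Lambda(n)+n\bigl(V-O(\ep\log L)\bigr)-o(n).$$
By continuity, every large integer $n'$ is of the form $g(n)+\sqrt n$. Then $n'\sim(1+\kappa)n$ and $\Lambda(n')=\Lambda(n)+a_0\log(1+\kappa)+o(1)$. Dividing by $n'$ gives the inequality. For the last claim, apply it to one fixed $L$ and one fixed schedule.
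\end{proof}

\subsection{The upper bound}

Let $t$ be a tree starting from the initial state, with $|t|\leq n$. The estimates below are uniform in $t$.

Call \emph{pieces} the pumps given by lemma \ref{cut}. Excising all of them leaves a tree $t'$ with $O(n/L)$ nodes. Apply item 2 of lemma \ref{dec} to $t'$, and call \emph{residual} the elementary pumps obtained. All but $O(1)$ nodes of $t$ lie in a piece or in a residual pump. Let $n\Delta$ be the sum of the deficits of the pieces and of the residual pumps.

Decompose also each piece by item 1 of lemma \ref{dec}. All decompositions are made by a fixed procedure. Let $x_q$ be the number of copies of the elementary pump $q$ obtained from $t'$ and from the pieces, and let $\theta_q=x_q/\sigma_{\lev q}$ for $q$ rare. By lemma \ref{def},
\begin{equation}\label{A}
\sum_{q\text{ rare}}\theta_q\delta(q)\leq(1+o(1))\Delta .
\end{equation}

Let $v$ be a node of a piece or residual pump $p$, using the sort $s$. Put
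$$\rho(v)=c_s(v)/\sigma_{\lev_{K(p)}s}.$$
Let $h(v)$ be the number of nodes, on the path of $t$ from the root to $v$ inclusive, whose component is strictly greater than $K(p)$. By the definition of the deficit,
\begin{equation}\label{B}
\log W(t)=|t|\Lambda-n\Delta+\sum_v\log\rho(v)+O(\log n).
\end{equation}

\begin{lem}\label{scope}
\begin{enumerate}
\item If $v$ is in a piece then $h(v)\leq L$. The sum of $h(v)$ over the residual pumps is $O(n)$.
\item If $i=\lev_{K(p)}s$ satisfies $1\leq i\leq k$, then
$$\rho(v)\leq\sum_{\lev q=i,\ K(q)\leq K(p)}\theta_qb_s(q)+o(1+\Delta)+O(h(v)/\sigma_i).$$
\item In all cases $\rho(v)=O\bigl((1+\Delta)(1+h(v))\bigr)$.
\end{enumerate}
\end{lem}
\begin{proof}
1. If $p$ is a piece, the nodes counted in $h(v)$ belong to $p$. Let $p$ be residual and let $w$ be counted in $h(v)$. Let $w_0$ be the node above $w$ whose crossing edge enters the component of $w$. We claim that $w_0$ belongs to $p$.

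A crossing edge is never on the spine of a pump, so an excision that removes $w_0$ removes everything that is still under this edge. Hence $w_0$ is still present, above $v$, when $p$ is excised. The component of $w_0$ is at least $K(p)$, and $w_0$ is the last node of this component on the way to $v$. So $w_0$ lies on the path from the root of $p$ to $v$, which proves the claim. Thus $w$ determines $p$, and each $w$ is counted for only $O(1)$ nodes $v$.

2. Among the edges above $v$, $O(1)$ are crossing and at most $h(v)$ are internal to a component greater than $K(p)$. Each of the others is in the piece of $v$, if there is one, or on the spine of another piece, or in $t'$. Those in $t'$ lie on a single branch of $t'$. By lemma \ref{dec},
$$c_s(v)\leq\sum_{K(q)\leq K(p)}x_qb_s(q)+O(L+\log n+h(v)).$$
The $q$ that contribute have level at most $i$. By (\ref{A}), those of level less than $i$ contribute $o(\Delta\sigma_i)$.

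3. For levels $1,\dots,k$ use item 2 and (\ref{A}). For level $k+1$ use $c_s(v)=O(n)$. For level $0$, item 3 of lemma \ref{def} gives $c_s(v)=O(1+h(v))$.
\end{proof}

\begin{lem}\label{up}
We have $\gamma^+\leq O(1)$. For $L$ larger than a computable constant, $\gamma^+\leq\gamma_L+O(L^{-1}\log L)$.
\end{lem}
\begin{proof}
By (\ref{B}) and lemma \ref{scope},
$$\log W(t)\leq n\Lambda-\bigl((n-|t|)\Lambda+n\Delta\bigr)+O\bigl(n\log(L(2+\Delta))\bigr).$$
We have $\Lambda\geq0$, and there are $e^{O(n)}$ trees. Taking one fixed $L$ gives the first claim.

By lemma \ref{low}, $\log N(n)\geq n\Lambda-O(n)$. So, for a suitable constant $B$, the trees with $(n-|t|)\Lambda+n\Delta>Bn\log L$ contribute at most half of $N(n)$. We discard them. For the remaining trees $\Delta=O(\log L)$ and, if $\beta_0>0$, also $|t|=n-o(n)$. Write $\eta=L^{-1}\log L$.

\medskip\noindent\emph{The nodes outside the optimal pieces.}
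For fixed $L$ there are finitely many possible pieces, and the deficits of the non-optimal ones tend to infinity. So $t$ has $o(n)$ non-optimal pieces, and they contribute at most $o(n)$ to $\sum\log\rho(v)$. The residual pumps have $O(n/L)$ nodes. By lemma \ref{scope} and the concavity of the logarithm, they contribute at most $O(\eta n)$.

\medskip\noindent\emph{The schedule of $t$.}
List the optimal pieces $P_1,\dots,P_m$ in prefix order. Take the entries $(\tau_j,1/n)$, where $\tau_j$ is the profile of $P_j$, and the numbers $\theta_q$ defined above. Give the missing mass to a last entry with the profile of a fixed optimal elementary pump. This entry adds at least $-O(\eta)$ to the value. Indeed, if $\beta_0>0$, its mass is $O(1/L)$ and its function $f$ is at least $-O(\log L)$. If $\beta_0=0$, optimal pumps use no sort of positive level, so $f\geq0$. With (\ref{A}) we get
\begin{equation}\label{C}
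\sum_{j=1}^mf_{\tau_j}(y^j)-n\Delta\leq n\gamma_L+O(\eta n).
\end{equation}

If a node $v$ of $P_j$ uses a sort $s$ of positive level, then $\rho(v)\leq y^j_s$. For levels at most $k$ this follows from item 2 of lemma \ref{scope}. For level $k+1$, all but $O(n/L)$ of the edges above $v$ are on the spines of optimal pieces $P_h$ above $P_j$. These satisfy $h<j$ and $K(P_h)\leq K(P_j)$, and the error $O(1/L)$ is at most $\ep$ when $L$ is large. The product of $\rho(v)$ over the nodes of $P_j$ that use a sort of level $0$ is $w(P_j)$.

\medskip\noindent\emph{The summation.}
The \emph{shape} of $t$ is obtained by contracting each piece to a single node, labelled by its profile if it is optimal and by the piece itself otherwise. A shape has $O(n/L)$ nodes. Only $o(n)$ of them are labelled by pieces, and the others have $L^{O(1)}$ possible labels. So there are $e^{O(\eta n)}$ shapes.

The shape determines $t'$, $\Delta$ and the schedule, since optimal pieces have deficit $0$ and yield no rare pump. The tree is determined by its shape and $P_1,\dots,P_m$. By (\ref{B}) and the estimates above, the sum of $W(t)$ over the remaining trees of a given shape is at most
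$$\exp\Bigl(n\Lambda-n\Delta+\sum_{j=1}^mf_{\tau_j}(y^j)+O(\eta n)\Bigr).$$
We conclude by (\ref{C}).
\end{proof}

\subsection{Proof of theorems \ref{main} and \ref{thm}}\label{end}

\begin{proof}[Proof of theorem \ref{main}]
By lemmas \ref{low} and \ref{up}, $\gamma^-$ and $\gamma^+$ are $O(1)$ in absolute value. With item 1 of lemma \ref{sched}, the same lemmas give, for all large $L$,
$$\gamma^+-O(L^{-1}\log L)\ \leq\ \gamma_L\ \leq\ \gamma^-+O(L^{-1/2}\log L).$$
Hence $\gamma^+=\gamma^-$, and their common value $\gamma$ satisfies $|\gamma-\gamma_L|=O(L^{-1/2}\log L)$. The constant is computable, and so is $\gamma_L$ by lemma \ref{sched}.
\end{proof}

\begin{lem}\label{cf}
If $\beta_0=0$, one can compute an unambiguous context-free grammar whose words of length $n$ are in bijection with the terms of size $n$.
\end{lem}
\begin{proof}
Let $v$ be a node in the component $K$. Call \emph{free at $v$} the variables that are in scope at $v$ and are chosen somewhere in the subtree at $v$. If $\lev_Ks=0$, then $c_s(v)=O(1)$. Otherwise, decompose this subtree into a reduced tree and elementary pumps $q$. We have $s\in S_0(K(q))$ and $u_0(q)=0$, so only the reduced tree can use $s$. In both cases $O(1)$ variables of sort $s$ are free at $v$.

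List the free variables in their order of introduction, with a fixed order for variables introduced together. Label $v$ by the following data:
\begin{itemize}
\item its rule, the sorts in its list, and the position of the variable it chooses, if any;
\item for each child, the embedding of the list of the child into the list of $v$ followed by the variables bound on the edge;
\item at the root, the embedding of its list into the initial variables.
\end{itemize}
There are finitely many labels. A labelled tree comes from a term iff the labels of adjacent nodes agree on states and lists, and each element of each list is chosen at the node or passed to a child. The term is then unique. Write the labelled trees in prefix notation, repeating each label as many times as the size of its rule.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm}]
Take the grammar of lemma \ref{gram}. If it has no pump, $N_F$ is eventually constant. If $\beta_0>0$, theorem \ref{main} gives case 3 with $C=e^\gamma$. The series then has radius of convergence $0$, so it is not algebraic.

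If $\beta_0=0$, we apply three known facts to the language of lemma \ref{cf}.
\begin{itemize}
\item The number of words of length $n$ of a context-free language is either polynomially bounded, or at least $c^n$ infinitely often for some $c>1$. The case, and the order of polynomial growth, can be computed from a grammar \cite{GKRS}.
\item In the first case this number is eventually a polynomial on each residue class modulo some integer \cite{DIV}.
\item The series of an unambiguous context-free grammar is algebraic over $\mathbb Q(z)$. Hence its radius of convergence, if finite, is an algebraic number \cite[Ch.\ VII]{FS}.
\end{itemize}
Polynomial growth gives case 1. Otherwise $N_F(n)^{1/n}\to e^\gamma>1$ by theorem \ref{main}, since $\Lambda=0$. This limit is the inverse of the radius of convergence, which gives case 2.
\end{proof}

\subsection{Some other ways of counting}

\begin{enumerate}
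\item The proof is unchanged if the typing rules are given arbitrary positive integer sizes.
\item Fairness in \cite{DZ} consists of three conditions. The two that limit proofs by contradiction only remove rules from our grammar, so theorem \ref{thm} holds with them. The third deletes a hypothesis after a case analysis and is not covered. In minimal logic without disjunction every normal proof is fair.
\item One can count terms of size exactly $n$. Let $M$ be a common multiple of the sizes of the elementary pumps, and fix a residue class modulo $M$ that contains infinitely many sizes. The terms whose size is in this class are those of a grammar whose states record sizes modulo $M$, so theorem \ref{main} applies to them. For $n$ in the class, every such term of size at most $n$ whose tree is not reduced can be enlarged to size $n$ by repeating an elementary pump. The old term is recovered from the new one and two of its nodes. So, along the class and for large $n$, the exact and cumulative counts differ by a factor $O(n^2)$, and their $n$-th roots are equivalent.
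\end{enumerate}

\subsection{From exponents to formulae}

\begin{thm}\label{converse}
Count long proofs in minimal implicational logic by their number of axioms. Let $a_0,\dots,a_k$ be rationals with $a_0>0$. There is a formula $F$ that satisfies {\rm(\ref{form})} for some $C>0$ iff
$$a_0\leq1,\qquad a_1,\dots,a_k\geq0,\qquad 0\leq a_0-a_1-\dots-a_k<1 .$$
\end{thm}
\begin{proof}
The exponents in (\ref{form}) are unique up to final zeros. For necessity, it thus remains to show that the last number $\beta_k$ of definition \ref{exp} is not $1$. If it were, every node of an optimal elementary pump would use a formula bound on the spine of such a pump. Take a longest formula bound in this way. The node whose edge binds it uses a strictly longer formula, a contradiction.

For sufficiency, put $\beta_i=a_0-a_1-\dots-a_i$. We may assume $k=0$ or $a_k>0$, so that $\beta_i>0$ for $i<k$. Let $m\geq2$ be a common denominator of the $\beta_i$. Choose $h_1\leq\dots\leq h_m$ in $\{0,\dots,k+1\}$ so that, for each $i\leq k$, exactly $m\beta_i$ of them are greater than $i$. Since $\beta_k<1$, we have $h_1\leq k$. For $1\leq r\leq m$ put
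$$h(j,r)=\min(h_r,j-1)\quad(1\leq j\leq k),\qquad h(k+1,r)=h_r .$$
Then $h(j,1)<j$ for all $j$. Take distinct atoms $X$ and $X_{j,r}$ for $1\leq j\leq k+1$ and $0<r<m$, and let $X_{j,m}=X$. Define
$$H_{j,1}=(\G_j\to X_{j,1})\to X,\qquad H_{j,r}=X_{j,r}\to X_{j,r-1}\quad(1<r\leq m).$$
Here $\G_j$ is the list of the formulae $H_{j',r}$ with $h(j',r)=j$, taken as successive premises. If $H_{j',1}$ is in $\G_j$ then $j<j'$, so this is a correct definition by decreasing induction on $j$. Let $F$ have all the $H_{j,r}$ and $X$ as premises, and $X$ as conclusion.

The grammar of $F$ has one component, and its states are the atoms. Up to the choice of the starting point, its elementary pumps are $k+1$ cycles $q_1,\dots,q_{k+1}$ of size $m$. The cycle $q_j$ uses $H_{j,1},\dots,H_{j,m}$ and binds $\G_j$.

We show by induction that $\PP_i=\{q_j: j>i\}$ for $i\leq k$. If this holds for $i$, then $S_i$ consists of the $H_{j,r}$ with $h(j,r)>i$. So $u_i(q_j)=m\beta_i$ when $j\geq i+2$ or $j=k+1$, while $u_i(q_{i+1})=0<m\beta_i$ when $i<k$. This gives the induction step, and it shows that definition \ref{exp} returns the prescribed numbers $\beta_i$. We conclude by theorem \ref{main}.
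\end{proof}

\section{Examples}

In the three examples we count long proofs in minimal implicational logic by their number of axioms.

\medskip\noindent{\bf Example 1}

Let $T_0=X\to X$ and $T_{j+1}=(T_j\to X)\to X$. For $k\geq1$ let $F=T_k\to X\to X$. The elementary pumps are $q_0,\dots,q_k$, where $q_j$ has size $1$, uses $T_j$ and, if $j>0$, binds $T_{j-1}$. We find $\PP_i=\{q_0,\dots,q_{k-i}\}$, $\beta_0=\dots=\beta_{k-1}=1$ and $\beta_k=0$.

The optimal pumps are the powers of $q_0$, and $\delta(q_1)=1$. So $\gamma_L=\max_{\theta\geq0}(\log(\ep+\theta)-\theta)=\ep-1$, and
$$N_F(n)^{1/n}\sim\frac{n}{e\,\ell_k}.$$
For $k=1$ the proofs with $m+1$ axioms correspond to the partitions of a set with $m$ elements, and we recover the growth of the Bell numbers.

\medskip\noindent{\bf Example 2}

Write $\neg_XA$ for $A\to X$, and let $A,B,X$ be distinct atoms. David and Zaionc \cite[Example 2]{DZ} show that the following translation of Peirce's law has infinitely many long proofs:
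$$F=((A\to\neg_X\neg_XB)\to\neg_X\neg_XA)\to\neg_X\neg_XA .$$
Since $B$ can never be proved, a proof is a binary tree in which each edge binds a variable of type $A$ and each leaf chooses one. A binary node has size $1$ and a leaf has size $2$. There are $1,8,88,1218$ proofs of sizes $5,8,11,14$. We have $k=0$ and $a_0=1/3$, and all pumps are optimal.

Let $G(x)=1-\sqrt{1-4x}$. The number of pumps with $m$ binary nodes and a spine of length $b$ is
$$z_{m,b}=[x^m]G(x)^b=\frac{2^b\,b}{2m-b}\binom{2m-b}{m}\leq x^{-m}G(x)^b\qquad(0<x\leq1/4),$$
and for this profile $f(y)=\log z_{m,b}+m\log y$. Given a schedule, let $Y=\ep+\sum\xi_jb_j$ and take $x=y^j/4Y$ for entry $j$. Since $G$ is increasing,
$$V\leq\tfrac13\log4Y+\int_\ep^Y\log G(y/4Y)\,dy=\tfrac13\log4Y-\tfrac32Y+O(\ep\log L).$$
The main term is largest at $Y=2/9$, where it equals $\frac13\log\frac8{9e}$.

Conversely, by Stirling's formula, the bound on $z_{m,b}$ is sharp up to $e^{o(m)}$ when $m/b$ tends to $xG'(x)/G(x)$. For $Y=2/9$ and $x=y/4Y$, the integral of this ratio over $0<y<Y$ is $3Y/2=1/3$, which corresponds to total mass $1$. Riemann sums therefore give schedules whose values approach the bound as $L\to\infty$. Hence
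$$N_F(n)^{1/n}\sim\Bigl(\frac{8n}{9e}\Bigr)^{1/3}.$$

\medskip\noindent{\bf Example 3}

Let
$$F=(A\to(A\to X)\to X)\to(A\to(A\to A\to A\to X)\to X)\to A\to X\to X .$$
A proof of size $2m+1$ is a sequence of $m$ steps. Each step chooses a variable of type $A$ and binds one or three new ones. So $k=0$ and $a_0=1/2$.

We use the correspondence between urns and differential equations \cite{FDP}. If $x'=x^2+x^4$ and $x(0)=1$, then $(x^c)'=c\,x^{c+1}+c\,x^{c+3}$. Hence the number of proofs with $m$ steps is $x^{(m)}(0)$. The Taylor series of $x$ has positive coefficients, so its radius of convergence is the time at which $x$ blows up,
$$\int_1^\infty\frac{dx}{x^2+x^4}=1-\frac\pi4 .$$
This identifies the limit given by theorem \ref{thm}:
$$N_F(n)^{1/n}\sim\sqrt{\frac{2n}{e\,(4-\pi)}} .$$

\end{document}
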